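# The approximate quantum Fourier transform as a matrix product operator: a sharp bound for dyadic phases and a rational interpolative construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-qubit approximate quantum Fourier transform (AQFT) is a matrix product operator (MPO) of bond dimension $O(n/\varepsilon)$, where $\varepsilon$ is the entrywise error of the unnormalized matrix. Chen and Lindsey traced this slow convergence to piecewise constant interpolation and asked whether other interpolation schemes give more efficient circuits. We study this question with bond dimension as the measure of efficiency, for $2^{-n/2}\le\varepsilon\le 1/200$. Among all approximations whose entries are roots of unity of order a power of two, the least bond dimension is $\Theta\big(n/(\varepsilon\log(n/\varepsilon))\big)$. Arbitrary phases do much better. Using rational interpolation, we construct an ancilla-free circuit, made of $n$ Hadamard gates together with diagonal gates, whose bond dimension is $(n/\varepsilon)^{o(1)}$. Finally, every approximation with unimodular entries has bond dimension $\Omega(\log(n/\varepsilon))$. For the middle bond alone, our upper and lower bounds for unimodular entries agree up to a factor $O(\log\log(1/\varepsilon))$.

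## 1 Introduction

The quantum Fourier transform (QFT) on $n$ qubits, with its output left in bit-reversed order, is close to a matrix product operator (MPO) of very small bond dimension. This was observed numerically in [1] and proved in [2]. Chen and Lindsey [3] obtained closed-form tensor cores by Chebyshev interpolation. Writing $L=\log_2(n/\varepsilon)$, Dong and Fan [4] have since shown that the optimal bond dimension at relative Frobenius or operator norm error $\varepsilon$ is $\Theta(L/\log L)$, provided that $\log L=o(n)$.

These compressed operators need not be unitary. Coppersmith's approximate QFT (AQFT) [5] is unitary, but it uses bond dimension of order $n/\varepsilon$. It is shown in [3] that the AQFT arises from the same recursion as the Chebyshev MPO, with piecewise constant interpolation in place of polynomial interpolation. That paper closes by asking whether a different interpolative construction could produce a more efficient circuit.

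We study this question with bond dimension as the measure of efficiency, within a class that contains the AQFT. Call an unnormalized matrix *flat* if all of its entries have modulus one, and *dyadic* if they are all roots of unity of order a power of two. Consider circuits built from Hadamard gates, classical reversible gates and diagonal gates. An entrywise approximation of the QFT needs at least $n$ Hadamard gates, and if it uses exactly $n$ then it is flat (Remark 2). If its phase gates have the usual angles $2\pi/2^k$, then it is dyadic.

The table gives our bounds on the least bond dimension at entrywise error $\varepsilon$, for $2^{-n/2}\le\varepsilon\le1/200$.

| Entries | Lower bound | Upper bound |
|---|---|---|
| dyadic | $\Omega\big(n/(\varepsilon L)\big)$ | $O\big(n/(\varepsilon L)\big)$ |
| arbitrary roots of unity | $\Omega\big(\sqrt{n/(\varepsilon L)}\big)$ | $O\big(n/(\varepsilon L)\big)$ |
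| flat | $\Omega(L)$ | $2^{(2+o(1))\sqrt{L\log_2 L}}$ |

The upper bounds are attained by unitary circuits without ancillas. The lower bounds assume neither unitarity nor any structure of the cores. Thus no choice of dyadic phases improves on the AQFT by more than a factor $O(L)$, whereas arbitrary phases bring the bond dimension below every power of $n/\varepsilon$. The second row shows that this gain requires angles that are irrational multiples of $\pi$.

The construction replaces each rotation by a unimodular rational interpolant. All subproducts of these interpolants share one denominator, so their degrees add where one would expect their ranks to multiply. The lower bounds rest on a single statement: a flat approximation of the QFT has an entrywise power of bond dimension $\Omega(n/(\varepsilon L))$. For a dyadic matrix, the odd powers are Galois conjugates and have the same ranks as the matrix itself.

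Several ingredients come from earlier work. The circuit that attains the dyadic bound is the known blockwise AQFT, whose error is analyzed in [6, 7]; we only count its bond dimension. Unimodular rational approximants of the exponential are classical (see [8]). The common denominator is a form of the zero-flipping ambiguity in phase retrieval [9]. Dong and Fan [4] apply Galois conjugation, and the decomposition of an even exponent into two units, to networks for the *exact* QFT. They also accumulate overlap losses over many cuts, as we do in Lemma 8. Their error lower bound for the AQFT concerns circuits obtained by deleting rotations, while ours covers every dyadic matrix.

We make no claim about gate counts, and our lower bounds do not apply to unitaries that are not flat. The last two rows of the table are not tight.

Section 2 fixes notation. Section 3 treats a single unfolding matrix, and Section 4 builds the full circuit. Section 5 discusses the blockwise AQFT, which also serves as a reference point for the lower bounds in Section 6.

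## 2 Preliminaries

We write $e(u)=e^{2\pi iu}$, and $\log$ denotes the logarithm to base two. Site $k\in\{1,\dots,n\}$ carries an output bit $\sigma_k$ and an input bit $\tau_k$. With the conventions of [3], the discrete Fourier transform of length $2^n$ is the tensor
$$
F(\sigma,\tau)=e\Big(-\sum_{1\le l\le k\le n}2^{\,l-k-1}\sigma_k\tau_l\Big).
$$
Read as a matrix with row index $\sigma$ and column index $\tau$, the operator $2^{-n/2}F$ is the QFT. The norm $\|\cdot\|_\infty$ is the largest modulus of an entry.

The $m$-th ***unfolding matrix*** of a tensor $G(\sigma,\tau)$ has rows indexed by the bits at sites $1,\dots,m$ and columns indexed by the remaining bits. Let $r_m(G)$ be its rank. By [10, Theorem 2.1], $G$ is exactly an MPO whose $m$-th bond has dimension $r_m(G)$, and no bond can be smaller. We therefore call $r(G)=\max_m r_m(G)$ the ***bond dimension*** of $G$.

Products of tensors are entrywise, and $r_m(GH)\le r_m(G)\,r_m(H)$. The $t$-th ***entrywise power*** of $G$ is denoted $G^{\circ t}$. As above, a tensor is ***flat*** if its entries are unimodular, and ***dyadic*** if they are roots of unity of order a power of two.

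For a ***block*** of sites $I=\{a+1,\dots,a'\}$, define $F_I$ like $F$ but with the sum restricted to $k,l\in I$, and set
$$
x_I=\sum_{k\in I}2^{\,a-k}\sigma_k\in[0,1),\qquad y_I=\sum_{l\in I}2^{\,l-a'-1}\tau_l\in[0,1).
$$
We abbreviate $y_{\le m}=y_{\{1,\dots,m\}}$. Given $0=m_0<m_1<\dots<m_{J+1}=n$, put $I_\nu=\{m_\nu+1,\dots,m_{\nu+1}\}$. Sorting the terms of the exponent by the block that contains $k$ gives
$$
F=\prod_{\nu=0}^{J}F_{I_\nu}\ \prod_{\nu=1}^{J}e(-x_{I_\nu}\,y_{\le m_\nu}).\tag{2.1}
$$
All of our circuits are obtained by changing the second product.

**Lemma 1.** *For $\nu=1,\dots,J$, let $\Psi_\nu$ be a unimodular function of $(\sigma_k)_{k\in I_\nu}$ and $(\tau_l)_{l\le m_\nu}$ such that $|\Psi_\nu-e(-x_{I_\nu}y_{\le m_\nu})|\le\delta_\nu$. Let $G=\prod_{\nu=0}^JF_{I_\nu}\prod_{\nu=1}^J\Psi_\nu$. Then $G$ is flat, and $2^{-n/2}G$ is the unitary of an ancilla-free circuit made of $n$ Hadamard gates together with diagonal gates. Both $\|G-F\|_\infty$ and $2^{-n/2}\|G-F\|_{\rm op}$ are at most $\sum_\nu\delta_\nu$.*

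*Proof.* For $\nu=J,J-1,\dots,0$, apply the textbook QFT circuit, without bit reversal, to the block $I_\nu$. At that moment $I_\nu$ holds its output bits and the earlier sites still hold their input bits. For $\nu\ge1$ we can therefore apply $\Psi_\nu$ as a diagonal gate before moving on. The resulting unitary is $2^{-n/2}G$.

By (2.1), the same circuit with exact phases gives $2^{-n/2}F$. Replacing the $J$ diagonal gates one at a time proves both bounds. ∎

*Remark 2.* Suppose that a circuit has at most $n$ Hadamard gates, and that each of its other gates permutes the basis states and multiplies them by phases. Write its unitary as $2^{-n/2}G$. Each column is a sum over at most $2^n$ paths. If $\|G-F\|_\infty<1$, then all $2^n$ entries of the column are nonzero. Hence there are exactly $n$ Hadamard gates and exactly one path to each entry. It follows that $G$ is flat, and that it is dyadic if the phases of the gates are.

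## 3 Rank bound

Take $J=1$ in (2.1). The only factor that couples the two sides of the $m$-th bond is
$$
e(-x\,y_{\le m})=\prod_{j=1}^{m}e(-2^{-j}x)^{\tau_{m+1-j}},\qquad x=x_{\{m+1,\dots,n\}}.\tag{3.1}
$$
If we keep the first $b$ factors, the input bits select one of $2^b$ linearly independent functions of $x$. We will perturb the factors so that these functions span a space of dimension $O(b\log b)$.

Fix an integer $b\ge1$. For $j=1,\dots,b$, set $K_j=\lfloor b/j\rfloor\ge 1$. Let $p_j$ be the polynomial of degree at most $K_j$ that interpolates the *half* rotation $e(-2^{-j-1}x)$ at the Chebyshev–Lobatto points $(1-\cos(\pi\alpha/K_j))/2$, $\alpha=0,\dots,K_j$. Let $\bar p_j$ be the polynomial with conjugate coefficients, and define
$$
B_j(x)=\frac{p_j(x)}{\bar p_j(x)}.
$$
This rational function interpolates the full rotation $e(-2^{-j}x)$ at the same points.

To estimate its error, write $K=K_j$. In terms of Chebyshev polynomials, the monic polynomial vanishing at the nodes is $2^{-2K-1}(T_{K+1}-T_{K-1})(2x-1)$, which is bounded by $4^{-K}$ on $[0,1]$. The interpolation remainder in Hermite–Genocchi form, valid for complex-valued functions, gives
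$$
|p_j(x)-e(-2^{-j-1}x)|\le\frac{(\pi2^{-j})^{K+1}\,4^{-K}}{(K+1)!}\le 2\cdot2^{-j(K+1)}\le2^{-b},\qquad x\in[0,1].
$$
The last step uses $j(K+1)\ge b+1$.

Thus $p_j(x)=e(-2^{-j-1}x)(1+z)$ with $|z|\le2^{-b}$, and in particular $p_j$ has no zero in $[0,1]$. With $\theta=\arg(1+z)$ we have $B_j(x)=e(-2^{-j}x)e^{2i\theta}$ and $|e^{2i\theta}-1|=2|\sin\theta|\le2|z|$. So $B_j$ is unimodular on $[0,1]$ and within $2^{1-b}$ of $e(-2^{-j}x)$ there.

Now put
$$
\Phi_m(x;\tau)=\prod_{j=1}^{\min(m,b)}B_j(x)^{\tau_{m+1-j}}.
$$
The factors of (3.1) with $j>b$ have total angle at most $2\pi2^{-b}$. Hence
$$
|\Phi_m(x;\tau)-e(-x\,y_{\le m})|\le(2b+7)\,2^{-b},\qquad x\in[0,1].\tag{3.2}
$$

Let $Q=\prod_{j=1}^b\bar p_j$ and $D=\sum_{j=1}^bK_j\le b(1+\ln b)$. For every subset $S\subseteq\{1,\dots,b\}$,
$$
Q\prod_{j\in S}B_j=\prod_{j\in S}p_j\prod_{j\notin S}\bar p_j
$$
is a polynomial of degree at most $D$. It is therefore reproduced exactly by Lagrange interpolation at any $D+1$ distinct points $c^0,\dots,c^D\in[0,1]$. If $P^0,\dots,P^D$ are the cardinal polynomials for these points, we obtain the identity
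$$
\Phi_m(x;\tau)=\sum_{\alpha=0}^{D}\ \Big[\prod_{j=1}^{\min(m,b)}B_j(c^\alpha)^{\tau_{m+1-j}}\Big]\ \frac{Q(c^\alpha)P^\alpha(x)}{Q(x)}.\tag{3.3}
$$

**Proposition 3.** *For all $1\le m<n$ and $b\ge1$ there is a flat $G$, with $2^{-n/2}G$ unitary, such that*
$$
\|G-F\|_\infty\le(2b+7)2^{-b},\qquad r_m(G)\le1+b(1+\ln b).
$$
*In particular, as $\varepsilon\to0$, error $\varepsilon$ is achieved with $r_m(G)=O(\log(1/\varepsilon)\log\log(1/\varepsilon))$, uniformly in $n$.*

*Proof.* Apply Lemma 1 with $J=1$, $m_1=m$ and $\Psi_1=\Phi_m(x_{I_1};\tau)$. The error bound is (3.2), and the rank is at most $D+1$ by (3.3). ∎

## 4 Rational interpolative construction

Each term of (3.3) is a product over the input bits, so $\Phi_m$ has rank at most $D+1$ at every bond up to the $m$-th. At later bonds we have no such control, because $1/Q(x)$ need not have small exact rank in the bits of $x$. We therefore let each rational function see only a short block of output bits.

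Fix a block length $s\ge1$. Divide the sites into consecutive blocks $I_0,\dots,I_J$ of length $s$, the last one possibly shorter, so that $m_\nu=\nu s$ for $\nu\le J$. With the convention $\Phi_0=1$, define
$$
G_{b,s}=\prod_{\nu=0}^{J}G_\nu,\qquad G_\nu=F_{I_\nu}\,\Phi_{m_\nu}(x_{I_\nu};\tau).\tag{4.1}
$$
As a circuit, this alternates exact QFTs on the blocks with diagonal gates $B_j(x_{I_\nu})^{\tau_{m_\nu+1-j}}$, each acting on at most $s+1$ qubits.

**Theorem 4.** *For all $n\ge2$ and $b,s\ge1$, the tensor $G_{b,s}$ is flat, and $2^{-n/2}G_{b,s}$ is the unitary of an ancilla-free circuit made of $n$ Hadamard gates together with diagonal gates. Its errors $\|G_{b,s}-F\|_\infty$ and $2^{-n/2}\|G_{b,s}-F\|_{\rm op}$ are at most $n(2b+7)2^{-b}$, and*
$$
r(G_{b,s})\le2^{s-1}(D+1)^{\lceil b/s\rceil},\qquad D\le b(1+\ln b).
$$
*Consequently, for $0<\varepsilon<1$ and $L=\log(n/\varepsilon)$, both errors can be made at most $\varepsilon$ with bond dimension at most $2^{(2+o(1))\sqrt{L\log L}}$ as $L\to\infty$.*

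*Proof.* The circuit and the error bounds follow from Lemma 1 and (3.2). To bound $r_m$, we sort the factors $G_\nu$ by their position relative to the $m$-th bond.

* If $m_{\nu+1}\le m$, then $G_\nu$ depends only on sites to the left of the bond. If $m_\nu\ge m+b$, it depends only on sites to the right. In both cases $r_m(G_\nu)=1$.
* If $m\le m_\nu<m+b$, the block $I_\nu$ lies to the right of the bond, and (3.3) gives $r_m(G_\nu)\le D+1$. There are at most $\lceil b/s\rceil$ such indices $\nu$.
* At most one index satisfies $m_\nu<m<m_{\nu+1}$. Fix the bits $\sigma_k$ with $k\in I_\nu$ and $k>m$, of which there are at most $s-1$. Then $G_\nu$ becomes a function of the left sites times a function of the right sites. Hence $r_m(G_\nu)\le2^{s-1}$.

Multiplying these ranks proves the bound on $r(G_{b,s})$.

For the last claim, let $b$ be the least positive integer with $n(2b+7)2^{-b}\le\varepsilon$, so that $b=L+O(\log L)$. Put $\lambda=\log(D+1)\le(1+o(1))\log L$ and $s=\lceil\sqrt{b\lambda}\,\rceil$. Then
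$$
\log r(G_{b,s})\le s-1+(b/s+1)\lambda\le2\sqrt{b\lambda}+\lambda\le(2+o(1))\sqrt{L\log L}.\qquad∎
$$

## 5 Connection to the approximate QFT

The AQFT discards the rotations between sites at distance greater than $b$. It has bond dimension at most $2^b$ and entrywise error at most $\pi n2^{-b}$ [3]. The ***blockwise AQFT*** [6, 7] instead discards the rotations between nonadjacent blocks of a partition $I_0,\dots,I_J$:
$$
\widetilde F=\prod_{\nu=0}^{J}F_{I_\nu}\ \prod_{\nu=1}^{J}e(-x_{I_\nu}\,y_{I_{\nu-1}}).\tag{5.1}
$$
It is dyadic, and it is a circuit by Lemma 1.

Note that $0\le y_{\le m_\nu}-y_{I_{\nu-1}}<2^{-|I_{\nu-1}|}$. If all blocks except possibly the last have length at least $w$, it follows that
$$
\widetilde F=F\,e^{i\theta}\quad\text{with}\quad0\le\theta(\sigma,\tau)\le2\pi J\,2^{-w}.\tag{5.2}
$$
The error is paid once per block, and not once per site. The extra rotations that are retained cost nothing in bond dimension.

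**Proposition 5.** *If all blocks have length at most $w$, then $r(\widetilde F)\le2^w$. Consequently, for $n\ge2$ and $0<\varepsilon<1$, some blockwise AQFT has entrywise error at most $\varepsilon$ and bond dimension at most $26\,n/(\varepsilon L)$.*

*Proof.* Let $I$ be the block containing site $m+1$. A retained term $\sigma_k\tau_l$ with $l\le m<k$ has $k$ and $l$ in equal or adjacent blocks, so $k\in I$ or $l\in I$. Fix $\tau_l$ for $l\in I$ with $l\le m$, and fix $\sigma_k$ for $k\in I$ with $k>m$. This divides the $m$-th unfolding matrix into $2^{|I|}$ submatrices. On each of them no term couples the two sides, so each has rank one.

Now let $w$ be the least positive integer with $w2^w\ge2\pi n/\varepsilon$, and use blocks of length $w$, the last one possibly shorter. Since $J\le n/w$, (5.2) bounds the error by $\varepsilon$. From $4^w\ge w2^w>4\cdot2^L$ we get $w-1>L/2$. Minimality of $w$ then gives
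$$
2^w<\frac{4\pi n}{\varepsilon(w-1)}<\frac{8\pi n}{\varepsilon L}.\qquad∎
$$

## 6 Lower bounds

We now show that Proposition 5 is optimal among dyadic tensors, and we bound what other phases can achieve.

**Theorem 6.** *Let $2^{-n/2}\le\varepsilon\le1/200$, $L=\log(n/\varepsilon)$ and $M=n/(\varepsilon L)$. Let $G$ be a flat tensor with $\|G-F\|_\infty\le\varepsilon$.*

*(a) If $G$ is dyadic, then $r(G)\ge10^{-6}M$.*

*(b) If the entries of $G$ are roots of unity, then $r(G)\ge10^{-3}\sqrt M$.*

*(c) In all cases, $r(G)\ge\frac14\log M-5$.*

*The same three bounds hold for the single rank $r_{\lfloor n/2\rfloor}(G)$, with $1/\varepsilon$ in place of $M$.*

The proof compares an upper and a lower bound for the ranks of the entrywise powers of $G$.

### 6.1 Entrywise powers of a flat matrix

We use two results from complex algebraic geometry.

* *Bézout's inequality* [11, Proposition 2.3]. The common zero set in $\mathbb C^d$ of any family of polynomials of degree at most two has at most $2^d$ irreducible components.
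* *Rosenlicht's theorem* [12] (see also [13]). If $X$ and $Y$ are irreducible affine varieties, every nowhere vanishing regular function on $X\times Y$ has the form $f(x)g(y)$.

**Lemma 7.** *Let $A$ be a flat matrix of rank at most $r$, and let $t$ be a positive integer.*

*(a) If $A$ is dyadic and $t$ is odd, then $\operatorname{rank}A^{\circ t}\le r$.*

*(b) If the entries of $A$ are roots of unity and $t$ is even, then $\operatorname{rank}A^{\circ t}\le r^2$.*

*(c) In all cases, $\operatorname{rank}A^{\circ t}\le16^r$.*

*Proof.* Suppose that the entries are powers of $\omega=e(1/N)$. For any integer $t'$ coprime to $N$, the map $\omega\mapsto\omega^{t'}$ extends to an automorphism of $\mathbb Q(\omega)$. It sends $A$ to $A^{\circ t'}$ and preserves the vanishing of minors. Taking $N$ to be a power of two proves (a).

For (b), choose for each prime dividing $N$ a residue different from both $0$ and $t$. This is possible for the prime $2$ because $t$ is even. The Chinese remainder theorem gives $t'$ such that $t'$ and $t-t'$ are both coprime to $N$. Then $A^{\circ t}$ is the entrywise product of $A^{\circ t'}$ and $A^{\circ(t-t')}$, each of rank at most $r$.

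For (c), write $A_{pq}=u_p\cdot v_q$ with $u_p,v_q\in\mathbb C^r$, where the dot product is bilinear. Define
$$
\begin{aligned}
X&=\{(u,u')\in\mathbb C^{2r}:\ (u\cdot v_q)(u'\cdot\bar v_q)=1\text{ for all }q\},\\
Y&=\{(v,v')\in\mathbb C^{2r}:\ (u\cdot v)(u'\cdot v')=1\text{ for all }(u,u')\in X\}.
\end{aligned}
$$
Flatness gives $(u_p,\bar u_p)\in X$, and the definition of $X$ gives $(v_q,\bar v_q)\in Y$. Both sets are cut out by quadrics, so each has at most $4^r$ irreducible components.

Assign every row and every column to a component containing its point. The polynomial $u\cdot v$ has no zero on $X\times Y$, so by Rosenlicht's theorem it factors on each product of components. Thus $A$ is partitioned into at most $16^r$ submatrices of rank one. The corresponding submatrices of $A^{\circ t}$ also have rank one. ∎

### 6.2 Entrywise powers of an approximate Fourier transform

Fix a partition $I_0,\dots,I_J$ with $J\ge1$ in which *every* block has length at least $w$, and let $\widetilde F$ be as in (5.1). We write $\mathbb E$ for the average over all $(\sigma,\tau)$. The first step shows that a tensor with ranks well below $t$ has exponentially small overlap with $\widetilde F^{\circ t}$.

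**Lemma 8.** *Let $H$ be flat, with $r_{m_\nu}(H)\le R$ for $\nu=1,\dots,J$. Then for every integer $1\le t\le2^w$,*
$$
\Big|\mathbb E\big[H\,\overline{\widetilde F^{\circ t}}\big]\Big|\le(2R/t)^{J/2}.
$$

*Proof.* View both tensors as matrices whose rows are indexed by the bits in the even-numbered blocks and whose columns are indexed by the bits in the odd-numbered blocks. Both have Frobenius norm $2^n$.

Summing over the $J$ bonds between the blocks expresses $H$ as a sum of at most $R^J$ products of functions of single blocks. So $H$ has rank at most $R^J$ as a matrix, and nuclear norm at most $R^{J/2}2^n$. Put $\kappa(A)=\|A\|_{\rm op}/\|A\|_{\rm F}$. By duality of the nuclear and operator norms, the overlap is at most $R^{J/2}\kappa(\widetilde F^{\circ t})$.

The factors $F_{I_\nu}^{\circ t}$ multiply rows or columns by phases and do not affect $\kappa$. The remaining factors $e(-t\,x_{I_\nu}y_{I_{\nu-1}})$ depend on disjoint sets of bits. In each of them, one of the two variables belongs to the row index and the other to the column index. Their product is therefore the Kronecker product of an all-ones matrix, which accounts for the unused bits, with $J$ matrices of the form
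$$
E_{pq}=e\Big(-\frac{t\,pq}{N_1N_2}\Big),\qquad0\le p<N_1,\quad0\le q<N_2,\qquad N_1,N_2\ge2^w\ge t.
$$
Since $\kappa$ is multiplicative under Kronecker products and equals one for an all-ones matrix, it suffices to show that $\kappa(E)^2\le2/t$.

The large sieve inequality [14] states that if real numbers $\theta_p$ are $\delta$-separated modulo one, then
$$
\sum_p\Big|\sum_{q=0}^{N_2-1}a_q\,e(q\theta_p)\Big|^2\le(N_2+\delta^{-1})\sum_q|a_q|^2 .
$$
Take $\delta=t/(N_1N_2)$ and $\theta_p=-p\delta$. These points are $\delta$-separated modulo one because $N_1\delta\le1$. Hence
$$
\kappa(E)^2\le\frac{N_2+N_1N_2/t}{N_1N_2}=\frac1{N_1}+\frac1t\le\frac2t.\qquad∎
$$

A phase error of size $\varepsilon$ guarantees a large overlap of the $t$-th powers only up to $t\approx1/\varepsilon$. Against Lemma 8, however, an overlap of $e^{-O(J)}$ is enough. The second step shows that an overlap of this size survives for some $t\approx J/\varepsilon$. This is the source of the factor $n/L$ in Theorem 6.

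**Lemma 9.** *Let $h>0$, let $\varphi$ be a real random variable with $h|\varphi|\le1/4$, and put $\chi(t)=\mathbb E\,e^{it\varphi}$. If $0<t_0\le hJ$, then*
$$
\max_{k=0,\dots,J}|\chi(t_0+kh)|\ge\tfrac12\,8^{-J}.
$$

*Proof.* Put $\beta=t_0/h\le J$ and $z=e^{ih\varphi}$, so that $|1-z|\le1/4$. With the principal branch, the binomial series gives
$$
e^{-it_0\varphi}=z^{-\beta}=\sum_{k\ge0}\gamma_k(1-z)^k,\qquad\gamma_k\ge0,\qquad\sum_{k\ge0}\gamma_k2^{-k}=2^\beta\le2^J.
$$
Let $P(z)=\sum_{k=0}^J\gamma_k(1-z)^k=\sum_{k=0}^Ja_kz^k$. Then
$$
|e^{it_0\varphi}P(z)-1|\le\sum_{k>J}\gamma_k4^{-k}\le2^{-J-1}\,2^J=\tfrac12
$$
and
$$
\sum_{k=0}^J|a_k|\le\sum_{k=0}^J\gamma_k2^k\le4^J\,2^J=8^J.
$$
Taking expectations in the first inequality yields $\big|\sum_ka_k\,\chi(t_0+kh)\big|\ge1/2$. The second inequality then gives the claim. ∎

**Proposition 10.** *Let $G$ be flat with $\|G-F\|_\infty\le\varepsilon$. Let $h$ be a positive even integer such that $h\varepsilon\le1/16$ and $64hJ\le2^w$. Suppose that $r_{m_\nu}(G^{\circ t})\le R$ for $\nu=1,\dots,J$, either for all odd $t\ge1$ or for all even $t\ge2$. Then $R\ge hJ/1024$.*

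*Proof.* Corresponding entries of $G$ and $F$ differ by an angle of at most $\pi\varepsilon/2$. Together with (5.2), this lets us write $G=\widetilde Fe^{i\varphi}$ with $\varphi$ real and
$$
h|\varphi|\le\frac{\pi h\varepsilon}2+2\pi hJ\,2^{-w}\le\frac\pi{16}<\frac14.
$$
For integers $t$ we have $\chi(t)=\mathbb E\,e^{it\varphi}=\mathbb E\big[G^{\circ t}\,\overline{\widetilde F^{\circ t}}\big]$.

Choose $t_0\in\{hJ-1,hJ\}$ with the parity in the hypothesis, and note that $t_0\ge hJ/2$. The integers $t_0+kh$, $0\le k\le J$, all have this parity and are at most $2hJ\le2^w$. Lemma 9, combined with Lemma 8 for $H=G^{\circ t}$, gives
$$
16^{-J}\le\tfrac12\,8^{-J}\le(2R/t_0)^{J/2}.
$$
Hence $R\ge t_0/512\ge hJ/1024$. ∎

### 6.3 Proof of Theorem 6

The hypotheses force $n\ge16$ and $L\ge11$. Put $h=2\lfloor1/(200\varepsilon)\rfloor$, so that
$$
\frac1{200\varepsilon}\le h\le\frac1{100\varepsilon}.
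$$
Let $w=\min(\lceil L\rceil,\lfloor n/2\rfloor)$ and $J=\lfloor n/w\rfloor-1\ge1$. Take $J$ blocks of length $w$, followed by one block containing the remaining sites, of which there are at least $w$.

We check that $64hJ\le2^w$.

* If $w=\lceil L\rceil$, then $64hJ\le n/\varepsilon\le2^w$.
* If $w=\lfloor n/2\rfloor$, then $J=1$ and $64h\le0.64\cdot2^{n/2}\le2^w$.

Let $r=r(G)$. By Lemma 7, applied to the unfolding matrices, the hypothesis of Proposition 10 holds with $R=r$, $R=r^2$ and $R=16^r$ in cases (a), (b) and (c), respectively. Since $n/w\ge2$ and $w\le1.1L$, we have $J\ge n/(3w)\ge n/(3.3L)$. Therefore
$$
R\ge\frac{hJ}{1024}\ge\frac{M}{200\cdot3.3\cdot1024}\ge10^{-6}M.
$$
As $10^6<2^{20}$, all three bounds follow.

For the middle bond, take $w=\lfloor n/2\rfloor$, $J=1$ and $r=r_w(G)$. The condition $64h\le2^w$ holds as above. Proposition 10 now involves only this bond, and it gives $R\ge h/1024\ge10^{-6}/\varepsilon$. ∎

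In the range $2^{-n/2}\le\varepsilon\le1/200$, Proposition 5 and Theorem 6(a) determine the least dyadic bond dimension up to a constant factor. For the middle unfolding matrix, Proposition 3 and Theorem 6(c) place the least flat rank between $\Omega(\log(1/\varepsilon))$ and $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$. Without flatness, rank $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ suffices [3, Proposition 1]. So no flat scheme can reproduce, uniformly in $n$, the superexponential convergence of Chebyshev interpolation.

When all bonds are counted, a gap remains between Theorem 4 and Theorem 6(c). We do not know whether a flat approximation can have bond dimension polynomial in $\log(n/\varepsilon)$.
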